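# Online Decision Problems with Few Random Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kalai and Vempala showed that an exact offline optimizer for a problem with $n$ additive features yields an online algorithm that nearly matches the best fixed decision and seldom switches. Their algorithm draws $n$ random real numbers. We determine how much randomness the task requires. With $b$ random bits over the entire run, the best possible competitive ratio is
$$1+\frac{n-1}{2^b}.$$
We approach this ratio in polynomial time, with rare switches, even when there are exponentially many decisions. Thus $\log_2(n/\epsilon)+O(1)$ bits are necessary and sufficient for ratio $1+\epsilon$. An $\alpha$-approximation algorithm for nonnegative weights can replace the optimizer, and the optimal ratio is then multiplied by exactly $\alpha$. Against an adversary who sees past decisions, $\log_2 k$ bits per period give optimal ratio $\alpha n/k$, for $k=1,\dots,n$. The main tool is a deterministic substitute for perturbation, in which one follows a leading ellipsoid.

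## 1 Introduction

A player who repeats a decision under unknown costs needs coin flips in order to compete with the best fixed choice. Kalai and Vempala [16] showed that one random number per feature is enough, however many decisions there are. They also remarked that an algorithm with very little randomness loses to an adaptive adversary. We ask what each random bit is worth, against either kind of adversary, and whether its full value can be obtained efficiently.

An algorithm with $b$ random bits is a *committee* of $K=2^b$ deterministic players, one of whom is drawn at the start. Its expected cost is the average cost of the members. Four examples show what a small committee can do.

**Experts problem.** Each period we choose one of $n$ experts and pay that expert's cost. Let $p$ be the distribution recommended by randomized Weighted Majority.

- Follow a committee of experts:
  1. Once, at the start, draw one of $K$ seats.
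  2. Each period, fill the seats, giving expert $i$ at most $\lfloor (K+n-1)p_i\rfloor$ of them.
  3. Follow the expert in the drawn seat.

The floors always sum to at least $K$, and the rounding multiplies the cost by at most $1+(n-1)/K$. This is essentially Jefferson's method of apportionment [3]. Theorem 3 shows that no committee has a better ratio. The remaining examples have exponentially many decisions, so treating each as an expert would require both exponential time and an exponentially large committee.

**Online shortest path.** We repeatedly choose a path between two fixed nodes of a directed graph with $v$ nodes and $m$ edges. Edge times lie in $[0,1]$. Theorem 2 gives a polynomial-time algorithm with
$$E[\text{time}]\le(1+\epsilon)(\text{time of best path})+O\!\left(\frac{mv\log(mT)}{\epsilon}\right)$$
over $T$ periods, using $\log_2(m/\epsilon)+O(1)$ random bits in all. Apart from the argument of the logarithm, this is the bound of [16]. The offline routine is never given a negative weight, so cycles cause no difficulty.

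**Tree update problem.** We maintain a binary search tree on $n$ items and pay for comparisons and rotations. With $\log_2(n/\epsilon)+O(1)$ bits we obtain
$$E[\text{comparisons}+\text{rotations}]\le(1+\epsilon)(\text{cost of best static tree})+O\!\left(\frac{n^2\log(n/\epsilon)}{\epsilon}\right).$$

**Online vertex cover.** We maintain a vertex cover of a fixed graph on $n$ vertices. Each period we pay its weight under new vertex weights in $[0,1]$, and we pay $n$ whenever we change it. The offline problem is NP-hard, so exact optimization is unavailable. A 2-approximation [5] and $\log_2(n/\epsilon)+O(1)$ bits give
$$E[\text{total cost}]\le(2+\epsilon)(\text{cost of best cover})+O\!\left(\frac{n^2\log(2T)}{\epsilon}\right).$$

### 1.1 Generalization

The results hold whenever cost is a nonnegative linear function of $n$ features. The number of features plays exactly the role that the number of experts played in the first example.

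There are two obstacles. First, we need a deterministic fractional algorithm that is *stable*: each new point should be the old point mixed with a small amount of another feasible point. A short Euclidean step need not have this form. Known methods for general convex bodies, such as continuous exponential weights [18] or a norm-shaped perturbation [17], rely on sampling or on high-dimensional integrals. Even volume cannot be approximated efficiently by a deterministic oracle algorithm [4]. We instead maintain an ellipsoid inside an outer approximation of the feasible set. Whenever we fail to certify that a step is stable, we find a cutting plane, and the cut raises a potential by enough to pay for replacing the whole committee.

Second, the committee must follow the fractional point while few of its members change. We do this with no further loss in the apportionment factor.

**Earlier work.** Lazy algorithms with unrestricted randomness appear in [16, 10, 2]. Algorithms that use a bounded number of random bits are called barely random [21]. The closest result we know is that of Cosson and Massoulié [7]. They make any algorithm for a metrical task system with $N$ states barely random, using about $2\log_2N$ bits and losing a factor of 2. Their benchmark may change state, whereas ours is static. Our bit count and running time depend on the number of features rather than on $N$.

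For a fixed problem and horizon, one can also shorten the seed by sampling a list of seeds, as in Newman's argument [19]. This gives neither a deterministic construction of the list nor the exact ratio.

Approximation oracles were treated in [15, 8, 9, 13]. Those papers bound additive regret against $\alpha$ times the optimum, and their algorithms may switch every period. To our knowledge, the lazy multiplicative guarantee for approximation oracles is new even with unlimited randomness.

Several ingredients are borrowed. Cutting through inscribed ellipsoids is due to Tarasov, Khachiyan and Erlikh [23]. Barriers were used as online regularizers in [1], and a volumetric barrier replaces integration for portfolios in [14]. Our use of the approximation oracle follows Carr and Vempala [6]. The rounding builds on the Shapley–Folkman argument [22]. The adaptive lower bound is an entropy argument of the kind used by Neyman and Okada [20].

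## 2 Algorithms

We give the model, the fractional algorithm and its rounding, followed by the matching lower bounds. Proofs are in the appendix.

### 2.1 The model

There is a finite set of decisions $\mathcal D\subset[0,U]^n$ and a set of states $\mathcal S\subset\mathbb R^n_+$. In period $t$ the player chooses $d_t\in\mathcal D$, sees $s_t\in\mathcal S$, and pays $d_t\cdot s_t$. We assume
$$d\cdot s\le R\quad\text{and}\quad |s|_1\le A\qquad\text{for all }d\in\mathcal D,\ s\in\mathcal S.$$
Write $\mathrm{OPT}=\min_{d\in\mathcal D}d\cdot(s_1+\dots+s_T)$. A *switch* is a period with $d_t\ne d_{t-1}$. Except in Section 2.5, the states are fixed in advance.

The set $\mathcal D$ is available through a deterministic oracle $M$. For a known $\alpha\ge1$ and any $w\in\mathbb R^n_+$, it returns $M(w)\in\mathcal D$ with
$$M(w)\cdot w\le\alpha\min_{d\in\mathcal D}d\cdot w.$$
An *oracle algorithm* plays only decisions that $M$ has returned.

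Inequalities between vectors are coordinatewise. A *mixture of weight $m$* is an explicitly listed nonnegative combination of decisions whose coefficients sum to $m$. All inputs are rational. Polynomial time means polynomial in $n$, $T$, the committee size, and a known bound on the bit length of the inputs and decisions.

Our bounds use a step size $0<\eta\le1/400$ and the quantities
$$\Lambda=1+n\ln\!\left(2+\frac{2UAT}{R}\right),\qquad B=\mathrm{OPT}+\frac{R\Lambda}{\eta}.$$

### 2.2 Follow the inscribed leader

Scale the states so that $R=1$. For an ellipsoid $E$ with center $x$, let $\|\cdot\|_E$ be the norm whose unit ball is $E-x$. Normalize volume so that the Euclidean unit ball has volume 1.

The algorithm keeps a vector $\sigma$ of accumulated costs and a polytope $P$. The *leader* is the ellipsoid $E\subseteq P$ minimizing
$$F_\sigma(E)=\eta\,\sigma\cdot\operatorname{center}(E)-\ln\operatorname{vol}(E).$$
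Finding it is a convex program. Its center need not be feasible, so we compare points with $\mathcal D$ as follows.

**Lemma 1.** *Given a rational $y\in\mathbb R^n_+$, one can find in deterministic polynomial time either*

- *a mixture $z$ of weight 1 with $z\le\alpha y$, or*
- *a cut: a nonzero $w\ge0$ and a number $\theta$ with $w\cdot y\le\theta\le w\cdot d$ for all $d\in\mathcal D$.*

To *test* an interior point $y$ of the current leader $E$, apply Lemma 1 to a rational $\bar y$ satisfying $y\le\bar y\le(1+\eta)y$ and $\|\bar y-y\|_E\le1/6$. To *add* a cut, intersect $P$ with $\{u:w\cdot u\ge\theta\}$ and recompute the leader. To *settle*, repeatedly test the center of the leader and add the resulting cut, until a test returns a mixture.

- **FIL**$(\eta)$: Start with $\sigma=0$ and $P=[0,3U]^n$. Settle, and call the mixture $z_1$. In period $t$:
  1. Output $z_t$ and observe $s_t$. If $s_t=0$, put $z_{t+1}=z_t$ and $\gamma_t=0$, and skip the remaining steps.
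  2. Let $x$ be the center of the leader. Choose a rational $c$ with $\frac12x\cdot s_t\le c\le x\cdot s_t$. Put $\kappa=1/\max(1,c)$ and $\gamma=72\eta\kappa c$.
  3. Add $\kappa s_t$ to $\sigma$. Let $x'$ be the center of the new leader.
  4. Test $y=x+(x'-x)/\gamma$.
     - (a) If the test returns a mixture $z$, put $z_{t+1}=(1-\gamma)z_t+\gamma z$ and $\gamma_t=\gamma$.
     - (b) If it returns a cut, add the cut and settle. Call the resulting mixture $z_{t+1}$, and put $\gamma_t=1$.

**Theorem 1.** *FIL$(\eta)$ is deterministic and runs in polynomial time. Its outputs satisfy $z_{t+1}=(1-\gamma_t)z_t+\gamma_tz'_t$, where $\gamma_t\in[0,1]$ and $z'_t$ is a mixture of weight 1. On every state sequence,*
$$\sum_{t=1}^Tz_t\cdot s_t\le\alpha\,\frac{1+\eta}{1-18\eta}\,B,\qquad\qquad\sum_{t=1}^T\gamma_t\le\frac{276\,\eta B}{R}.$$

The proof follows the minimum value of $F_\sigma$. Paying a cost raises this value, and each cut raises it by an absolute constant. It cannot rise too far, because $P$ always contains a small ball next to the best decision. At no point do we need to check that the entire ellipsoid is feasible.

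### 2.3 Follow the lazy committee

Put $L=K+n-1$. A committee $d^1,\dots,d^K\in\mathcal D$ *represents* $z$ if we hold a mixture $r$ of weight $n-1$ such that
$$d^1+\dots+d^K+r\le Lz.$$
Its average cost on any state is then at most $L/K$ times the cost of $z$. Nobody plays the remainder $r$. We keep it to make later updates cheap.

**Lemma 2.** *Every mixture $z$ of weight 1 has a representing committee. Suppose a committee represents $z$, and let $z'=\beta z+(1-\beta)z''$, where $\beta\in[0,1]$ and $z''$ is a mixture of weight 1. Then replacing at most $(1-\beta)K+n+1$ members gives a committee representing $z'$. Both constructions take deterministic polynomial time.*

- **FLC**$(K,\epsilon,\eta)$:
  1. Draw $j$ uniformly from $\{1,\dots,K\}$. This is the only random step.
  2. Start FIL$(\eta)$, form a committee representing $z_1$, and put $\beta=1$.
  3. In period $t$, play $d^j$. Pass $s_t$ to FIL and multiply $\beta$ by $1-\gamma_t$.
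  4. Whenever $\beta\le1-\epsilon/4$, use Lemma 2 to make the committee represent $z_{t+1}$, and reset $\beta$ to 1.

Our main result is the following.

**Theorem 2.** *Let $K\ge1$, $0<\epsilon\le1$ and $0<\eta\le\epsilon/400$. FLC runs in polynomial time, and on every state sequence,*
$$E[\text{cost}]\le(1+\epsilon)\,\alpha\left(1+\frac{n-1}{K}\right)B,$$
$$E[\text{switches}]\le276\left(1+\frac{4(n+1)}{\epsilon K}\right)\frac{\eta B}{R}.$$

For any $K$, a small $\eta$ makes switching rare without affecting the ratio. Taking $\eta=\epsilon/400$ and $K=2^b$ with $b=\lceil\log_2(n/\epsilon)\rceil$ gives
$$E[\text{cost}]\le(1+3\epsilon)\alpha\,\mathrm{OPT}+O(\alpha R\Lambda/\epsilon),\qquad E[\text{switches}]=O(\epsilon\,\mathrm{OPT}/R+\Lambda).\tag{1}$$
If $T\ge\Lambda$ is known, we may take $\epsilon$ of order $\sqrt{\Lambda/T}$. The cost is then at most $\alpha\,\mathrm{OPT}+O(\alpha R\sqrt{\Lambda T})$, with $O(\sqrt{\Lambda T})$ switches and $\frac12\log_2(nT)+O(1)$ random bits.

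If nonzero costs are bounded away from zero, as integer costs are, the additive term can be made independent of $T$. Appendix A.3 gives the details.

### 2.4 The ratio is optimal

**Theorem 3.** *For every $n$ and $\alpha\ge1$ there is a problem with $R=1$ and the following property. For every oracle algorithm using at most $b$ random bits and every $T$, some state sequence gives*
$$E[\text{cost}]\ge\alpha\left(1+\frac{n-1}{2^b}\right)\mathrm{OPT}\qquad\text{and}\qquad E[\text{cost}]\ge\frac{T}{2^b}.$$
*Running time is unrestricted. For $\alpha=1$ the algorithm may also be told $\mathcal D$.*

The second inequality shows that an additive term $o(T)$ cannot improve the ratio. In particular, ratio $1+\epsilon$ requires $b\ge\log_2((n-1)/\epsilon)$.

Particular problems can need fewer bits, and their exact ratio is also an apportionment question. Let $\rho_K$ be the infimum of the numbers $\rho$ such that every $x\in\operatorname{conv}\mathcal D$ has a committee satisfying
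$$\frac1K\sum_jd^j\cdot s\le\rho\,x\cdot s\qquad\text{for all }s\in\mathcal S.$$

**Theorem 4.** *Fix any problem with $\alpha=1$, and allow unlimited time and an additive term $o(T)$. The infimum of the ratios achievable by committees of size $K$ is $\rho_K$.*

Weighted Majority has an additive term proportional to $\log|\mathcal D|$ rather than $n$. An efficient oracle algorithm with few bits cannot match this.

**Theorem 5.** *Let $n$ be even. Suppose an algorithm knows $\mathcal D$ only through an exact oracle, uses at most $b$ random bits, and makes at most $Q$ calls in the first $n/2$ periods. There is a problem with $R=1$ and $|\mathcal D|\le2^bQ+1$, and a sequence with $\mathrm{OPT}=0$, on which its expected cost is at least $n/4$.*

### 2.5 Adaptive adversaries

Now let $s_t$ depend on $d_1,\dots,d_{t-1}$. Each decision reveals some of the player's randomness, so the relevant resource is the number of bits per period. Fix an integer $1\le k\le n$.

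- **FIL**$(\eta,k)$: In period $t$,
  1. Find a mixture $\tilde z\le z_t$ of weight 1 on at most $n$ decisions (Lemma 5).
  2. Keep its $k$ largest coefficients, and draw a decision in proportion to them.

**Theorem 6.** *Let $0<\epsilon\le1$ and $\eta\le\epsilon/400$. Against any adaptive adversary, FIL$(\eta,k)$ can be run with at most $T\log_2k+4$ random bits in expectation, and*
$$E[\text{cost}]\le(1+\epsilon)\,\frac{\alpha n}{k}\,E[B].$$
*Conversely, consider the problem of Theorem 3 and an oracle algorithm that reads at most $hT$ bits in expectation against every adversary. Some adaptive adversary forces $E[\text{cost}]\ge2^{-h}T$ while $\mathrm{OPT}\le T/(\alpha n)$.*

So with an exact oracle, $\log_2n$ bits per period is the worst-case threshold for a ratio approaching 1.

## 3 Applications

The bounds in the introduction follow from (1) after scaling $\epsilon$ by a constant.

For paths, the dimension is $m$, and $U=1$, $A=m$, $R=v$. The oracle is Dijkstra's algorithm. For vertex cover, $U=1$ and $A=R=n$. In general, charging $R$ per switch adds only $O(\epsilon\,\mathrm{OPT}+R\Lambda)$ to (1). The same reasoning applies to set cover, Steiner tree, and any other linear minimization problem with a deterministic approximation algorithm for nonnegative weights.

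For search trees, a decision is the vector of depths, so $U=R=n$ and $A=1$. A switch takes at most $2n$ rotations. Every access costs at least 1, so $T\le\mathrm{OPT}$. The dependence on $T$ then disappears, because
$$\frac{n^2}{\epsilon}\ln(1+T)\le\epsilon T+\frac{n^2}{\epsilon}\ln\!\left(1+\frac{n^2}{\epsilon^2}\right).$$

Adaptive prefix coding over $n$ symbols has the same parameters, with Huffman's algorithm as the oracle. The coder suggested in [16] requires the two parties to share a random or pseudorandom sequence. Here the sender transmits the index $j$ in a header of $\log_2(n/\epsilon)+O(1)$ bits.

Finally, $K=1$ gives a deterministic polynomial-time algorithm with ratio $(1+\epsilon)\alpha n$ for every problem in the model. By Theorem 3, the factor $\alpha n$ is optimal.

## 4 Conclusions and Open Problems

In the worst case, a problem with $n$ additive features needs exactly as much randomness as a problem with $n$ experts. Requiring polynomial time and rare switches does not change the optimal ratio.

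The lazy algorithm of [16] keeps two advantages. It calls the oracle rarely, whereas ours may call it every period. Its additive term also depends on the $L_1$ diameter of $\mathcal D$, and can be much smaller than ours when decisions are sparse. We do not know whether either advantage can be kept with logarithmically many bits. It would also be interesting to find the exact value of a random bit under bandit feedback, or against a benchmark that changes over time.

## A Analysis

Throughout, $R=1$. We use three standard deterministic algorithms from [11].

- An optimal basic solution of a feasible, bounded linear program can be found in polynomial time.
- Suppose a polyhedron is defined by inequalities of known bounded bit length and is given by a separation oracle. In polynomial time, the ellipsoid method finds a point in it or reports that it is empty.
- Suppose a convex body has a separation oracle and known bounds on its inner and outer radii. A convex function on it, with efficiently computable values and subgradients, can be minimized to within $\delta$. The time is polynomial in the dimension and in the logarithms of the radii, the Lipschitz constant and $1/\delta$.

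### A.1 Tests and ellipsoids

*Proof (of Lemma 1).* Run the ellipsoid method to look for $w$ in the probability simplex with $w\cdot(d-\alpha y)\ge0$ for all $d\in\mathcal D$. Answer a query outside the simplex with a violated simplex constraint.

For a query $w$ in the simplex, compute $d=M(w)$. If $w\cdot d\ge\alpha\,w\cdot y$, stop and return $w$ and $\theta=w\cdot d/\alpha$. The oracle's guarantee makes this a cut. Otherwise, answer with the inequality for $d$, which $w$ violates.

Suppose we never return a cut. Our answers are consistent with the empty polyhedron, so the method reports emptiness. They are also consistent with the polytope defined by the simplex and the inequalities we supplied, so that polytope is empty. Hence every $w$ in the simplex has $w\cdot(d-\alpha y)<0$ for one of the polynomially many decisions seen. By the minimax theorem, some convex combination of these decisions is at most $\alpha y$. Linear programming finds it. ∎

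The geometry we need is contained in the next lemma.

**Lemma 3.** *Let $E$ be a leader, with center $x$. Let $E'\subseteq P$ be an ellipsoid with center $x'$, and suppose $g=F_\sigma(E')-F_\sigma(E)\le1/200$. Then*
$$\|x'-x\|_E^2\le9g\qquad\text{and}\qquad E'-x'\supseteq0.9\,(E-x).$$

*Proof.* Choose affine coordinates in which $E$ is the unit ball $\mathbb B$ at the origin. Write $E'=a+G\mathbb B$, with $G$ symmetric and positive definite. For a vector $f$ describing the linear term in these coordinates,
$$g=f\cdot a-\ln\det G.$$

For $\tau\in[0,1]$, the ellipsoid $\tau a+(I+\tau(G-I))\mathbb B$ lies in $P$ by convexity. Since $E$ is optimal, differentiating at $\tau=0$ gives $f\cdot a\ge\operatorname{tr}(G-I)$. The eigenvalues $\lambda_i$ of $G$ therefore satisfy
$$\sum_i(\lambda_i-1-\ln\lambda_i)\le g\le1/200.$$
Each summand is nonnegative, and it exceeds $1/200$ unless $0.9<\lambda_i<1.11$. This proves the containment.

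To bound $a$, we fit a stretched ellipsoid between $E$ and $E'$. Let
$$E''=\tfrac12a+\left(G+\tfrac18aa^{\top}\right)^{1/2}\mathbb B.$$
Fix a direction $w$, and put $p=a\cdot w$, $u=|w|_2$ and $u'=|Gw|_2$. Measured from $a/2$, the support function of $\operatorname{conv}(E\cup E')$ in this direction is
$$\max\left(u-\tfrac p2,\ u'+\tfrac p2\right)=\tfrac12(u+u')+\tfrac12|p+u'-u|.$$
Its square is at least
$$uu'+\tfrac14\left((u'-u)^2+(p+u'-u)^2\right)\ \ge\ w^{\top}Gw+\tfrac18p^2.$$
The right side is the squared support function of $E''-a/2$. Hence $E''\subseteq\operatorname{conv}(E\cup E')\subseteq P$.

Optimality of $E$ and the matrix determinant lemma now give
$$0\le F_\sigma(E'')-F_\sigma(E)=\tfrac12g-\tfrac12\ln\left(1+\tfrac18a^{\top}G^{-1}a\right).$$
It follows that $|a|_2^2\le8(1.11)(e^g-1)\le9g$. ∎

A leader exists by compactness whenever $P$ has an interior, and the case $g=0$ of this proof shows that it is unique. Let $\Phi$ be the value of $F_\sigma$ at the current leader.

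**Lemma 4.** *Let $E$ be the leader, with center $x$, and let $\|y-x\|_E\le1/3$. If testing $y$ returns a cut, then adding the cut raises $\Phi$ by more than $1/200$.*

*Proof.* Suppose not, and apply Lemma 3 to the new leader $E'$. It contains the $\|\cdot\|_E$-ball about $x$ of radius $0.9-\sqrt{9/200}>1/2$. The rational point $\bar y$ used in the test satisfies $\|\bar y-x\|_E\le1/2$, so it is interior to $E'$. Since $E'\subseteq\{u:w\cdot u\ge\theta\}$ and $w\ne0$, we get $w\cdot\bar y>\theta$. This contradicts the definition of a cut. ∎

### A.2 FIL

*Proof (of Theorem 1).* Periods with $s_t=0$ contribute nothing, so we ignore them.

**One period.** Let $E$ and $E'$ be the leaders just before and after step 3, and let $\sigma$ be the total before that step. Put $\ell_t=\kappa\,x\cdot s_t$. The choice of $c$ gives
$$\min(1,x\cdot s_t)\le\ell_t\le2,\qquad36\eta\ell_t\le\gamma\le72\eta\ell_t<1.\tag{2}$$

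Let $\Delta=\|x'-x\|_E$. The function $u\mapsto\kappa s_t\cdot u$ is nonnegative on $E$ and equals $\ell_t$ at its center. It therefore decreases by at most $\ell_t$ per unit of $\|\cdot\|_E$-distance. It is also nonnegative at $x'$. Thus
$$\kappa s_t\cdot(x-x')\le\ell_t\min(1,\Delta).\tag{3}$$

Let $g=F_\sigma(E')-F_\sigma(E)\ge0$. Because $E'$ is optimal for $\sigma+\kappa s_t$,
$$g\le\eta\kappa s_t\cdot(x-x')\le\eta\ell_t\min(1,\Delta)\le1/200.$$
Lemma 3 gives $\Delta^2\le9\eta\ell_t\Delta$, so $\Delta\le9\eta\ell_t\le18\eta$. By (3), step 3 raises $\Phi$ by
$$g+\eta\kappa s_t\cdot x'\ \ge\ \eta\ell_t(1-18\eta).\tag{4}$$

By (2), the point tested in step 4 has $\|y-x\|_E=\Delta/\gamma\le1/4$. Since $y-x'=(1-\gamma)(y-x)$, the containment in Lemma 3 gives
$$\|y-x'\|_{E'}\le\frac{1}{4(0.9)}<\frac13.$$
All other tests are made at a center. So Lemma 4 applies to every cut that the algorithm adds.

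**The range of the potential.** Initially $\Phi=-n\ln(3U/2)$. Let $d^*$ attain $\mathrm{OPT}$, and put $\delta=U/(1+UAT)$. Consider the Euclidean ball of radius $\delta$ about $d^*+\delta\mathbf 1$. It lies in $[0,3U]^n$, and each of its points is at least $d^*$. Every cut has $w\ge0$ and holds at $d^*$, so this ball always lies in $P$.

Since $\sigma\le s_1+\dots+s_T$, at all times
$$\Phi\le\eta\,\mathrm{OPT}+\eta\delta AT-n\ln\delta.$$
The total increase of $\Phi$ is therefore at most $\eta\,\mathrm{OPT}+\Lambda=\eta B$. If $N$ cuts are added, then (4) and Lemma 4 give
$$\eta(1-18\eta)\sum_t\ell_t+\frac{N}{200}\le\eta B.\tag{5}$$
In particular, settling always terminates.

**Cost and movement.** At the start of each period, $z_t\le\alpha(1+\eta)x$. This holds after settling by Lemma 1. Step 4(a) preserves it, because $z\le\alpha(1+\eta)y$ and $x'=(1-\gamma)x+\gamma y$.

Since $z_t$ has weight 1, we also have $z_t\cdot s_t\le1$. By (2), $z_t\cdot s_t\le\alpha(1+\eta)\ell_t$, and (5) proves the cost bound. Each use of step 4(b) adds at least one cut, so
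$$\sum_t\gamma_t\le72\eta\sum_t\ell_t+N\le(76+200)\,\eta B.$$

**Running time.** By (5), there are polynomially many cuts and tests. Write an ellipsoid as $x+G\mathbb B$ with $G$ positive definite. A constraint $w\cdot u\ge\theta$ becomes $w\cdot x-|Gw|_2\ge\theta$. These constraints and the objective $F_\sigma$ define a convex program in $(x,G)$.

The bound on $\Phi$ gives every leader volume at least $(3U/2)^ne^{-T-\Lambda}$. Its semiaxes are at most $(3U/2)\sqrt n$, so each is at least
$$\mu=Un^{-n/2}e^{-T-\Lambda}.$$
We may therefore impose $G\succeq\frac\mu2I$. The inner radius, outer radius and Lipschitz constant of the resulting program all have polynomially bounded logarithms. By Lemma 3, minimizing to within a small $\delta'$ locates the exact center to within $3\sqrt{\delta'}$ in the leader's norm. So centers can be computed to polynomially many bits.

Centers are needed only to choose $c$ and $\bar y$. Every tested point has coordinates at least $2\mu/3$, and $x\cdot s_t\ge\mu|s_t|_1$. The allowed ranges for $c$ and $\bar y$ thus contain rationals of polynomial length, which these approximations find. This length does not depend on the lengths of earlier cuts. All cuts and mixtures consequently have polynomial size. ∎

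### A.3 FLC

**Lemma 5.** *Given a mixture $q$ of weight $m$, one can find in polynomial time a mixture $\tilde q\le q$ of weight $m$ on at most $n$ decisions. If $m\ge n-1$ is an integer, one can write $\tilde q$ as a sum of $m-n+1$ decisions and a mixture of weight $n-1$.*

*Proof.* Consider nonnegative coefficients on the decisions of $q$ that sum to $m$ and reproduce its first $n-1$ coordinates. Take a basic solution minimizing the last coordinate. There are $n$ equations, so at most $n$ coefficients are nonzero, and the resulting vector is at most $q$.

If $m$ is an integer, the fractional parts of these coefficients sum to an integer less than $n$. The integer parts then sum to at least $m-n+1$. Remove that many whole decisions, allowing repetitions. What remains has weight $n-1$. ∎

*Proof (of Lemma 2).* For the first statement, apply Lemma 5 to $Lz$.

For the second, find a vertex $a$ of the polytope
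$$\Big\{a\in[0,1]^K:\ \sum_ja_jd^j=\beta\sum_jd^j,\quad\sum_ja_j=\beta K\Big\}.$$
The polytope is nonempty, since it contains $(\beta,\dots,\beta)$. It has $n+1$ equations, so at most $n+1$ coordinates of $a$ are fractional. Hence $J=\{j:a_j=1\}$ has at least $\beta K-n-1$ elements. Keep these members, and put
$$q=\sum_{j\notin J}a_jd^j+\beta r+(1-\beta)Lz''.$$
Then $\sum_{j\in J}d^j+q\le Lz'$. The weight of $q$ is
$$(\beta K-|J|)+\beta(n-1)+(1-\beta)L=L-|J|,$$
which is an integer and is at least $n-1$. Lemma 5 turns $q$ into $K-|J|$ new members and a remainder of weight $n-1$. ∎

*Proof (of Theorem 2).* Let $z$ be the point that the committee represents during period $t$. By Theorem 1 and induction, $z_t=\beta z+(1-\beta)z''$ for some mixture $z''$ of weight 1. Since $\beta>1-\epsilon/4$ and $z''\ge0$,
$$\frac1K\sum_jd^j\le\frac LKz\le\frac LK\cdot\frac{z_t}{1-\epsilon/4}.$$
The committee does not depend on the drawn index. The cost bound now follows from Theorem 1 and
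$$\frac{1+\eta}{(1-18\eta)(1-\epsilon/4)}\le1+\epsilon.\tag{6}$$

At an update, $1-\beta\ge\epsilon/4$. The fraction of members replaced is therefore at most
$$(1-\beta)+\frac{n+1}{K}\le(1-\beta)\left(1+\frac{4(n+1)}{\epsilon K}\right).$$
Also, $1-\beta$ is at most the sum of the $\gamma_t$ since the previous update. Summing over updates and applying Theorem 1 proves the switching bound.

The linear systems in Lemmas 2 and 5 have matrices formed from decisions and ones. Each update thus adds only polynomially many bits to a common denominator of the remainder, and the total time is polynomial. ∎

**Removing the dependence on $T$.** Suppose every nonzero cost is at least $1/W$. Withhold from FIL the periods in which no member pays anything. This does not increase $\mathrm{OPT}$. If $X$ is the expected total cost, at most $KWX$ periods remain. Writing $\rho=(1+\epsilon)\alpha L/K$, Theorem 2 gives
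$$X\le\rho\left(\mathrm{OPT}+\frac{1+n\ln(2+2UAKWX)}{\eta}\right).$$
For $a,\tau>0$, we have $\ln(2+2aX)\le\ln(2+2a/\tau)+\tau X$. Take $\tau=\epsilon\eta/(2\rho n)$ and move the resulting term $\epsilon X/2$ to the left. At the price of another factor $1+\epsilon$, this replaces $T$ in the cost bound by the constant $KW/\tau$.

### A.4 Lower bounds

*Proof (of Theorem 3).* Let $\mathcal D$ consist of the vectors $e_i$ and $\alpha e_i$, and let the states be the vectors $e_i/\alpha$. The oracle returns $\alpha e_i$ for a coordinate $i$ of least weight. An oracle algorithm therefore plays only the vectors $\alpha e_i$. Put $K=2^b$, $L=K+n-1$ and
$$\lambda=(K,1,\dots,1)/L\in\operatorname{conv}\mathcal D.$$

Construct the sequence in advance by simulating all $K$ seeds.

- If every seed plays $\alpha e_1$, take $s_t=e_1/\alpha$. The expected cost is 1, and $\lambda\cdot s_t=K/(\alpha L)$.
- Otherwise some seed plays $\alpha e_i$ with $i\ne1$. Take $s_t=e_i/\alpha$. The expected cost is at least $1/K$, and $\lambda\cdot s_t=1/(\alpha L)$.

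In both cases the expected cost is at least $1/K$ and at least $(\alpha L/K)\,\lambda\cdot s_t$. Finally, $\mathrm{OPT}\le\sum_t\lambda\cdot s_t$. ∎

*Proof (of Theorem 4).* Let $\rho>\rho_K$. In each period, choose a committee whose average cost is at most $\rho\,z_t\cdot s$ on every state $s$. By Theorem 1, its ratio tends to $\rho$ as $\eta\to0$, with additive term $O(\log T)$ for each $\eta$.

Now let $0\le\rho<\rho_K$. There is an $x\in\operatorname{conv}\mathcal D$ such that every committee has average cost greater than $\rho\,x\cdot s$ on some state $s$. Fix such a state for each committee. There are finitely many committees, so the excess is always at least some $c_0>0$. Simulate the algorithm and present the corresponding state in each period. Its expected cost is at least $\rho\,\mathrm{OPT}+c_0T$. ∎

*Proof (of Theorem 5).* Divide the coordinates into $n/2$ pairs. Let $\mathcal D_0$ consist of the 0–1 vectors with exactly one 1 in each pair, and fix an exact oracle for it. In period $t$, charge 1 to a uniformly random coordinate of pair $t$. The algorithm pays $n/4$ in expectation, so it pays at least this much on some fixed sequence. One decision $d^*\in\mathcal D_0$ pays nothing on that sequence.

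Let $\mathcal D$ consist of $d^*$ and all oracle answers given on this sequence, over all $2^b$ seeds. Each answer is optimal over $\mathcal D_0$, and hence over $\mathcal D$. Extend these answers to an exact oracle for $\mathcal D$. The algorithm's runs, and therefore its cost, are unchanged. ∎

### A.5 Adaptive adversaries

*Proof (of Theorem 6).* The $k$ largest of at most $n$ coefficients sum to at least $k/n$. Given the past, the expected decision is thus at most $(n/k)z_t$. Theorem 1 holds on every state sequence, so taking expectations and using (6) proves the cost bound.

To draw the decisions we use the interval method [12]. Condition on the adversary's own coins, and view the player's random bits as the binary expansion of a uniform $\xi\in[0,1]$. Start with the interval $[0,1]$. In each period, divide the current interval in proportion to the desired probabilities, and read bits until the part containing $\xi$ is determined.

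After $T$ periods there are at most $k^T$ possible intervals. Given that $\xi$ lies in one of length $p$, the first $i$ bits fail to determine it only if $\xi$ is within $2^{-i}$ of an endpoint. This has probability at most $2^{1-i}/p$. The conditional expected number of bits is therefore at most
$$\sum_{i\ge0}\min(1,2^{1-i}/p)\le\log_2(1/p)+4.$$
Averaging over the intervals gives at most $T\log_2k+4$.

For the converse, let $p_t$ be the conditional distribution of $d_t$ given the earlier decisions. The adversary presents $e_i/\alpha$, where $\alpha e_i$ is a most likely decision under $p_t$. The conditional expected cost is $\max_ip_t(i)\ge2^{-H(p_t)}$, where $H$ denotes entropy in bits.

Against this deterministic adversary, the decisions are a function of the bits read, and the possible strings of bits read form a prefix-free set. Hence
$$\sum_tE[H(p_t)]=H(d_1,\dots,d_T)\le hT.$$
Jensen's inequality gives $E[\text{cost}]\ge2^{-h}T$. On every run, some coordinate $i$ is charged at most $T/n$ times, and the decision $e_i$ then costs at most $T/(\alpha n)$. ∎
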